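# A SHORT PROOF OF THE CUNNINGHAM–MARSH THEOREM

Claude

*Autonomous unpublished manuscript*

Cunningham and Marsh showed that, for integer edge weights, the dual of the optimum matching problem has an integer-valued optimal solution whose odd-set variables are supported by a shrinking family. They showed the same for optimum perfect matching, in any graph having a perfect matching. Both results are derived here, together with Edmonds' min-max formulas for real weights, from one induction on the number of vertices. The sets to be shrunk are found by weighing the union of two optimal matchings and a heaviest edge.

*Key words:* Optimum Matching, Total Dual Integrality, Shrinking Family, Polyhedral Combinatorics.

## 1. Introduction

Consider a finite graph $G$, possibly with parallel edges but without loops, in which each edge $j$ has a real weight $c_j$. A *matching* is a set of pairwise disjoint edges. It *covers* the ends of its edges and *misses* the other vertices, and it is *perfect* if it misses none. We write $\nu(G,c)$ for the largest weight of a matching, and call a matching of that weight *optimal*.

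Edmonds [4] expressed $\nu(G,c)$ as the minimum of a dual problem having a variable for each vertex and each odd set of vertices. Cunningham and Marsh [1, Theorems (46) and (49)] proved that, for integer weights, the minimum is attained by an integer-valued solution, both here and in the perfect matching problem. Their solution has a further property: the odd sets it uses belong to a *shrinking family*, that is, a nested family built by repeatedly shrinking odd polygons. Their proof rests on a primal algorithm for optimum perfect matching, followed by procedures which adjust its output. Other approaches to integrality are due to Hoffman and Oppenheim [7], Schrijver and Seymour [10], Schrijver [8], and Gabow [5]. The simplest proof of integrality known to us is the direct one in Schrijver's book [9, Section 25.3a]. It does not produce the shrinking family.

This note proves the whole theorem, shrinking family included, as follows. Lower the weights at each vertex until some optimal matching misses that vertex. A heaviest edge, if its weight is positive, then lies on an odd polygon of heaviest edges. Shrink this polygon and apply induction.

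The argument has two close predecessors. Sebő [11, Section 1.3] proves the unweighted Tutte–Berge formula by shrinking the polygon formed by an edge and two maximum matchings missing its ends. Gabow and Sankowski [6, Section 5.1], following [5] and [2], find the blossoms of a weighted critical graph from the edges that are heaviest for a modified weighting. The contribution here is to combine these ideas in a short induction that applies to every weighted graph.

Sections 2 and 3 fix the notation, which is largely that of [1]. Section 4 supplies the two steps just described, and Section 5 states and proves the theorems. Section 6 compares the proof with earlier ones. No result of matching theory or linear programming is assumed. The algorithmic results of [1] are not treated.

## 2. Preliminaries: The dual problem

For $S\subseteq V(G)$, let $\gamma(S)$ and $\delta(S)$ consist of the edges with two ends and with exactly one end in $S$, respectively. We write $\delta(v)$ for $\delta(\{v\})$, and $p(J)$ for $\sum(p_j: j\in J)$. Let $Q$ be the family of odd subsets of $V(G)$ having at least three elements, and put $q_S=\frac12(|S|-1)$. A matching has at most $q_S$ edges in $\gamma(S)$ for $S\in Q$.

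Given real vectors $y=(y_v: v\in V(G))$ and $Y=(Y_S: S\in Q)$, put

$$\pi_j=\sum(y_v: j\in\delta(v))+\sum(Y_S: j\in\gamma(S)).$$

The pair $(y,Y)$ is *feasible* if

$$Y\ge 0,\qquad \pi_j\ge c_j\quad\text{for all } j\in E(G).\tag{1}$$

Its *value* is $\operatorname{val}(y,Y)=y(V(G))+\sum(q_SY_S: S\in Q)$.

Let $(y,Y)$ be feasible and let $M$ be a matching. If $y\ge0$, or if $M$ is perfect, then

$$c(M)\le\pi(M)=\sum(y_v: M\text{ covers }v)+\sum(|M\cap\gamma(S)|\,Y_S: S\in Q)\le\operatorname{val}(y,Y).\tag{2}$$

Comparing terms gives the usual slackness conditions.

**(3)** If $y\ge0$ and $c(M)=\operatorname{val}(y,Y)$, then $\pi_j=c_j$ for $j\in M$; $y_v=0$ whenever $M$ misses $v$; and $|M\cap\gamma(S)|=q_S\ge1$ whenever $Y_S>0$.

## 3. Preliminaries: Shrinking

A *polygon* is a connected graph in which every vertex has degree two. It is *odd* if it has an odd number of vertices. To *shrink* $S\subseteq V(G)$ is to delete $\gamma(S)$ and identify the vertices of $S$ to one new vertex $s$. The resulting graph is denoted $G\times S$, and its edges keep their names and weights. For $R\subseteq V(G\times S)$, let $R^+=(R\setminus\{s\})\cup S$ if $s\in R$, and let $R^+=R$ otherwise.

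A family of sets is *nested* if any two members are disjoint or comparable by inclusion. A nested family $\mathcal S\subseteq Q$ is a *shrinking family* of $G$ if each $R\in\mathcal S$ satisfies the following condition.

**(4)** In the subgraph induced by $R$, shrink the maximal members of $\mathcal S$ properly contained in $R$. The graph so obtained has a spanning odd polygon.

Such families lift from $G\times S$ to $G$.

**(5)** If $S$ is the vertex-set of an odd polygon of $G$, and $\mathcal S'$ is a shrinking family of $G\times S$, then $\{S\}\cup\{R^+: R\in\mathcal S'\}$ is a shrinking family of $G$.

Indeed, $R\mapsto R^+$ preserves inclusion and disjointness, and each $R^+$ either properly contains $S$ or is disjoint from it. So the new family is nested, and $S$, being a minimal member, satisfies (4). The graph which (4) associates with $R^+$ is the one it associates with $R$ in $G\times S$.

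## 4. Two facts about optimal matchings

The first fact provides the vertex variables.

**(6) Proposition.** *There is a vector $z=(z_v: v\in V(G))\ge0$, integer-valued if $c$ is, with the following property. Put $c^*_j=c_j-z_u-z_v$ for each edge $j$ with ends $u,v$. Then $\nu(G,c^*)=\nu(G,c)-z(V(G))$, and every vertex is missed by some matching optimal for $c^*$.*

**Proof.** Treat the vertices one at a time. When $v$ is reached, let $\nu$ be the largest current weight of a matching, and define $z_v\ge0$ so that $\nu-z_v$ is the largest current weight of a matching missing $v$. Subtract $z_v$ from the weight of each edge in $\delta(v)$.

Matchings covering $v$ lose $z_v$, and the others lose nothing. Hence the new optimum is $\nu-z_v$, and a matching missing $v$ attains it. Every previously optimal matching has lost at most $z_v$, so it is still optimal. In particular, each vertex treated earlier is still missed by an optimal matching. ∎

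The second fact provides the odd sets.

**(7) Proposition.** *Let $e$ be an edge of largest weight $t$, with ends $u$ and $v$. Suppose that $t>0$ and that there are optimal matchings $M$ and $N$ missing $u$ and $v$, respectively. Then $G$ has an odd polygon $P$, all of whose edges have weight $t$, such that $M\cap\delta(V(P))=\emptyset$.*

**Proof.** Put $\nu=\nu(G,c)$. Let $H$ be the graph formed by $M$, $N$ and $e$, with the edges of $M\cap N$ taken twice. It has weight $2\nu+t$, and all its degrees are at most two. A subgraph of $H$ with no odd polygon consists of disjoint paths and even polygons, so it splits into two matchings and has weight at most $2\nu$.

Thus $H$ contains an odd polygon $P$. It is a component of $H$, so $M\cap\delta(V(P))=\emptyset$. Two matchings cannot cover the edges of an odd polygon, so every odd polygon of $H$ contains $e$, and $P$ is the only one. Deleting any edge $j$ of $P$ therefore gives

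$$2\nu+t-c_j\le2\nu.$$

Hence $c_j\ge t$, and equality holds by the choice of $t$. ∎

## 5. Integer-valued optimal dual solutions

We first treat matchings which need not be perfect. By (2), the pair in the following theorem has least value among all feasible pairs with $y\ge0$. The theorem therefore contains both Edmonds' formula and Theorem (49) of [1].

**(8) Theorem.** *For every graph $G$ and real weight vector $c$, there is a feasible pair $(y,Y)$ with $y\ge0$ and $\operatorname{val}(y,Y)=\nu(G,c)$, such that*

**(9)** *the sets $S$ with $Y_S>0$ all belong to one shrinking family of $G$;*

**(10)** *$y$ and $Y$ are integer-valued if $c$ is.*

**Proof.** We use induction on $|V(G)|$. If $(y,Y)$ is as required for the weights $c^*$ of (6), then $(y+z,Y)$ is as required for $c$. So we may assume that every vertex is missed by an optimal matching. If no edge has positive weight, take $y=0$, $Y=0$ and the empty family. Otherwise apply (7) to a heaviest edge, obtaining $t$, $M$ and $P$. Put $S=V(P)$ and $G'=G\times S$, and let $s$ be the new vertex.

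A matching of $G'$, viewed in $G$, covers at most one vertex of $S$, so it can be enlarged by $q_S$ edges of $P$. Thus $\nu(G',c)\le\nu(G,c)-q_St$. On the other hand, $M'=M\setminus\gamma(S)$ is a matching of $G'$ which misses $s$. It arises from $M$ by deleting at most $q_S$ edges, each of weight at most $t$. Hence

$$c(M')=\nu(G',c)=\nu(G,c)-q_St.\tag{11}$$

Let $(y',Y')$ be the pair given by induction for $G'$, and put $\sigma=\sum(Y'_R: s\in R)$. We claim that

$$y'_s=0\quad\text{and}\quad\sigma\le t.\tag{12}$$

Both statements come from applying (3) to $M'$ and $(y',Y')$. The first holds because $M'$ misses $s$. For the second, suppose that $\sigma>0$. The sets $R$ with $s\in R$ and $Y'_R>0$ form a chain, by (9). Some edge $j\in M'$ has both ends in the smallest of them, and so in all of them. Since $y'\ge0$, this gives $\sigma\le\pi'_j=c_j\le t$.

Now put $y_v=0$ for $v\in S$, and $y_v=y'_v$ for the other vertices of $G$. Put

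$$Y_S=t-\sigma,\qquad Y_{R^+}=Y'_R\quad\text{whenever } Y'_R>0,$$

and let all other components of $Y$ be zero. Then $y$ and $Y$ are non-negative, by (12). An edge $j\in\gamma(S)$ has $\pi_j=\sigma+(t-\sigma)=t\ge c_j$. Any other edge has $\pi_j=\pi'_j\ge c_j$, because $y'_s=0$. So $(y,Y)$ is feasible. Since $q_{R^+}=q_R+q_S$ when $s\in R$, equation (11) gives

$$\operatorname{val}(y,Y)=\operatorname{val}(y',Y')+q_S\sigma+q_S(t-\sigma)=\nu(G',c)+q_St=\nu(G,c).$$

Property (9) follows from (5). If $c$ is integer-valued, then so are $t$, $y'$ and $Y'$, and (10) follows. ∎

The perfect matching version, Theorem (46) of [1], is obtained by a shift of the weights. Here $y$ is unrestricted in sign, and (2) again shows that the pair is optimal.

**(13) Theorem.** *If $G$ has a perfect matching, then for every real weight vector $c$ there is a feasible pair $(y,Y)$, satisfying (9) and (10), whose value is the largest weight of a perfect matching.*

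**Proof.** Let $\mu$ be that largest weight. Choose an integer $K$ with $2K>\sum(|c_j|: j\in E(G))$, and add $2K$ to every weight. Each perfect matching now outweighs each matching which is not perfect, so the new optimum is $\mu+K|V(G)|$. Apply (8) to the new weights, and subtract $K$ from every $y_v$. This lowers each $\pi_j$ by $2K$, lowers the value to $\mu$, and preserves (9) and (10). ∎

## 6. Discussion of the proof

**(14)** *Origins of the steps.* Shrinking odd polygons is due to Edmonds [3], [4]. Lowering the weights at a vertex covered by every optimal matching is a standard reduction, used one unit at a time in [9].

When all weights are 1, Proposition (7) is essentially Lemma 1.5 of Sebő [11], and our induction follows the plan of his proof. With general weights, (7) is a counterpart of Lemma 21 of Gabow and Sankowski [6]. For ordinary matchings, that lemma concerns *critical* graphs, in which deleting any one vertex leaves a graph with a perfect matching. It places each edge on an odd circuit of edges whose modified weights are at least as large, and it is developed there with weights perturbed to break ties. Working with (6) removes the need for a critical graph, and the count in (7) is unaffected by ties.

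No property of the weights has to be carried over to $G\times S$. The lifting needs only (12), which the single matching $M'$ forces on whatever pair the induction returns. This is why the theorem can serve as its own induction hypothesis.

**(15)** *Comparison with other proofs.* The proof in [1] requires the correctness and termination of the primal algorithm, a half-integrality invariant and a rounding procedure. A further procedure is needed there to obtain $y\ge0$.

The direct proof in [9] is an induction involving the sum of the integer weights. When every vertex is missed by an optimal matching, it lowers all weights by 1 and makes an extremal choice of a matching and two missed vertices. It then exchanges edges along an alternating path, keeping track of both weightings. The outcome is integrality. Nestedness requires a separate uncrossing argument, and condition (4) and real weights each require further argument.

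In the present proof the exchange argument is replaced by the inequality $2\nu+t-c_j\le2\nu$. Nothing has to be uncrossed or rounded: the odd sets arise as polygons in successively shrunk graphs, and the dual variables arise from the weights by addition and subtraction. The same induction thus gives the min-max formula for real weights, the shrinking family, and integrality.
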